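# Mamba-3 Integration Rules at Infinite Depth: Counting the Stable States of a Random Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

The trapezoidal parameter $\lambda$ of Mamba-3 divides each integration step between two adjacent tokens. Chang et al. (2026) showed that $\lambda$ drops out of a single-head surrogate on a dense token grid, for smooth inputs and fixed depth. We ask what $\lambda$ does when depth goes to infinity first. We freeze the mask and take a positive semidefinite value matrix with relative spectral gap $g>0$. The $B$ and $C$ projections are isotropic random unit vectors in $\mathbb R^N$, $N\ge2$, independent across tokens and with a fixed positive cosine within each token. Step sizes are comparable and the total decay is bounded. Almost every input then converges to one of finitely many stable states. For constant $\lambda\in(0,1)$, we prove that their number on $T$ tokens has order $T^{g\lambda(N-1)}$ in probability. A trace formula extends this count to token-varying $\lambda$ bounded away from $0$ and $1$. On an infinite sequence with constant $\lambda$, the stable states almost surely act as linear classifiers of the $C$ projections, and these classifiers form a set of box dimension $g\lambda(N-1)$. The cosine does not enter the exponent, so nearly orthogonal projections cannot imitate a small $\lambda$ here. If a separate current-token weight exceeds $1/g$ times the past-token weight, a head with constant weights and decay has exponentially many stable states with probability bounded away from zero.

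## 1 Introduction

Mamba-3 replaces the exponential-Euler rule of Mamba-2 by a family of integration rules, indexed by a parameter $\lambda\in[0,1]$ (Dao and Gu, 2024; Lahoti et al., 2026). Chang et al. (2026) study these rules in a surrogate where one head moves the token states on a sphere. With gradual decay and rotation and smooth inputs, all rules share one Volterra limit over any fixed range of depths. In released checkpoints, the same authors trace the cost of resetting $\lambda$ mainly to heads with short memory horizons. Yet their error bound grows exponentially with depth, so it does not describe where the tokens end up. How many different outputs can an infinitely deep, long-horizon head produce, and does the rule change that number?

Section 2 turns this into a counting problem. We fix a mask with positive diagonal and a symmetric value matrix whose top eigenvalue is simple and positive. Almost every input then converges to a pattern of signs along the top eigenvector (Proposition 1). A token can hold its sign against a weak push from the past, and $\lambda$ sets the largest push that it can resist.

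Section 3 counts the stable patterns for isotropic random $B$ and $C$ projections, comparable step sizes and bounded total decay. Below a critical current-token weight, a constant rule $\lambda>0$ gives order $T^{g\lambda(N-1)}$ patterns, where $N$ is the state size and $g$ is the relative spectral gap of the value matrix (Theorem 1). A change of size $1/T$ on the diagonal of the normalized mask therefore changes the exponent of the count. The rule also remains visible when $T=\infty$, as the dimension of the set of classifiers that the head can hold (Theorem 2). Above the critical weight, a head with constant weights and decay has exponentially many stable patterns with probability bounded away from zero (Theorem 3).

The main difficulty is that all patterns share the same random projections, and each one has been selected by them. We handle this by running the recurrence backward. Below the critical weight, a rough approximation of the final recurrent state determines the whole pattern. Polynomially many Markov chains then cover every stable pattern.

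## 2 The rule in the stable states

This section reduces the infinitely deep surrogate to one inequality per token. The current-token weight appears as the slack in that inequality.

We follow the notation of Chang et al. (2026). Token $i\le T$ has projections $B_i,C_i\in\mathbb R^N$, a step size $\Delta_i>0$, a per-step decay $q_i\ge0$ and a trapezoidal parameter $\lambda_i$. The cumulative decay is $H_i=\sum_{k\le i}q_k$. The rule determines the current-token and past-token weights
$$\gamma_i=\lambda_i\Delta_i,\qquad \eta_i=\lambda_i\Delta_i+(1-\lambda_{i+1})\Delta_{i+1},\tag{1}$$
with $\eta_T=\Delta_T$ at the end of a finite sequence. We absorb the state rotations by applying the inverse cumulative rotation of token $i$ to both $B_i$ and $C_i$. The head then mixes tokens through the lower-triangular mask
$$M_{ii}=\gamma_i\,C_i^\top B_i,\qquad M_{ij}=\eta_j\,e^{-(H_i-H_j)}\,C_i^\top B_j\quad(j<i).$$

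We take the SSM input to be linear in the token state. The value matrix $V\in\mathbb R^{d\times d}$, $d\ge2$, is the product of the output and input projections. After scaling the RMS sphere to radius one, the surrogate is
$$\frac{du_i}{dt}=(I-u_iu_i^\top)\,V\sum_{j\le i}M_{ij}u_j,\qquad \|u_i\|=1.\tag{2}$$
Chang et al. freeze the step sizes, state transitions and $\lambda$ over the depth $t$. We also freeze $B_i$ and $C_i$, and we hold the mask fixed while the initial state varies.

Throughout, $V$ is symmetric with eigenvalues $\mu_1>\mu_2\ge\dots\ge\mu_d$ and $\mu_1>0$. Let $v$ be a top unit eigenvector, and let
$$g=1-\mu_2/\mu_1$$
be the relative spectral gap. A positive semidefinite $V$ has $g\le1$, with equality at rank one. We call $s\in\{\pm1\}^T$ a **stable pattern** if
$$s_i\sum_{j<i}M_{ij}s_j>-g\,M_{ii}\qquad\text{for every }i.\tag{3}$$

**Proposition 1.** *Suppose that $M_{ii}>0$ for every $i$. The asymptotically stable equilibria of (2) are exactly the states $(s_1v,\dots,s_Tv)$ with $s$ a stable pattern. Almost every initial state converges to one of them.*

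Let $Q_T$ be the number of stable patterns. Every basin of attraction is open, so $\log Q_T$ is the largest entropy of the infinite-depth output over input distributions with a density.

## 3 The count on a dense grid

This section computes $Q_T$ for a long-horizon head with random projections. Appendix A contains all proofs. A common factor in the step sizes only rescales depth, so we keep them of order one.

### 3.1 A trace formula

Define the **current-token share** of token $i$ by
$$\tau_i=\frac{\gamma_i}{\gamma_i+\sum_{j<i}\eta_j\,e^{-(H_i-H_j)}}.$$
If we drop the projections from the mask and normalize its rows to sum to one, then $\sum_i\tau_i$ is its trace.

**Theorem 1.** *Let $N\ge2$, let the step sizes, decays, rotations and $\lambda_i$ be deterministic, and assume the following for some $K\ge2$ and $\rho\in(0,1]$.*

(B1) *Isotropic projections: the pairs $(B_i,C_i)$ are independent and uniformly distributed among pairs of unit vectors with inner product $\rho$.*

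(B2) *Long memory and comparable steps: $H_i\le K$ and $\Delta_i,\eta_i\in[1/K,K]$ for every $i$.*

(B3) *Subcritical current-token weight: $1/K\le g\gamma_i/\eta_i\le1-1/K$ for every $i$.*

*Then there is a constant $L=L(K,N,\rho,g)$ such that*
$$\mathbb E\,\Bigl|\log Q_T-g(N-1)\sum_{i\le T}\tau_i\Bigr|\le L.\tag{4}$$
*Along one infinite sequence satisfying (B1)–(B3), the difference in (4) converges almost surely to a finite limit. If $\lambda_i\equiv\lambda$, then $|\sum_{i\le T}\tau_i-\lambda\log T|\le L$, so $Q_T$ has order*
$$T^{\,g\lambda(N-1)}$$
*in probability.*

For positive semidefinite $V$, comparable step sizes and $\lambda_i$ bounded away from $0$ and $1$, (B3) holds automatically for some $K$. The exponential-Euler rule $\lambda\equiv1$ is covered when $g<1$. The decay bound in (B2) follows from the gradual-decay assumption of Chang et al. Assumption (B1) replaces their smoothness assumption, which fails in every head group that they measure.

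The formula has a simple explanation. Take unit step sizes, constant $\lambda$ and no decay. The recurrent state of a pattern is proportional to $Z_n=\sum_{j\le n}s_jB_j$. Both signs are stable at the next token when $|C_{n+1}^\top Z_n|<g\lambda\rho$. This has probability about $(N-1)m\,g\lambda\rho/\|Z_n\|$, where $m$ is the mean absolute value of a coordinate of $C_{n+1}$. We prove that $\|Z_n\|\approx\rho mn$ for all stable patterns at once, so each pattern branches at rate $g\lambda(N-1)/n$. We also prove that a large fraction of the patterns rarely branches at one token.

The cosine $\rho$ cancels from this rate. With unit step sizes, the heads with $(\lambda,\rho)=(1/2,1/10)$ and $(1/20,1)$ have the same mask diagonal. Each off-diagonal entry also has the same distribution in both heads. For $g\le1$, their exponents still differ by a factor of ten. Near-orthogonality narrows the range in which a token can resist the past, but it slows the growth of the recurrent state by the same factor.

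No fixed depth reveals the exponent. With $\Delta_i=1/T$, two constant rules on the same projections differ only on the diagonal, by at most $1/T$. The absolute row sums of both masks are at most one. Grönwall's inequality therefore keeps their solutions from a common input within $O(1/T)$ at each fixed depth.

### 3.2 The rule as a dimension

The extra patterns might differ at only a vanishing fraction of the tokens. The next theorem shows that $\lambda$ remains visible after such differences are ignored. An infinite pattern is stable if it satisfies (3) at every token. A set has box dimension $D$ if covering it takes $r^{-D+o(1)}$ sets of diameter $r$ as $r\to0$.

**Theorem 2.** *Let an infinite sequence with $\lambda_i\equiv\lambda$ satisfy (B1)–(B3). Almost surely, every infinite stable pattern $s$ has a unique unit vector $\xi(s)\in\mathbb R^N$ such that*
$$s_i=\operatorname{sgn}\bigl(C_i^\top\xi(s)\bigr)$$
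*outside a set of tokens of density zero. Almost surely, the set $\Xi$ of these vectors has box dimension $g\lambda(N-1)$.*

All linear classifiers through the origin form a sphere of dimension $N-1$. For a rank-one value matrix, $\lambda\in(0,1)$ is exactly the fraction of this dimension that survives at infinite depth. The classical trapezoidal rule keeps half.

### 3.3 Above the critical weight

The proof of (4) does not use the relation (1) between the two weights. It therefore covers heads that set the current-token weight separately, as two of the training rules of Chang et al. do. Such a head can violate the upper bound in (B3), and the count then changes sharply.

**Theorem 3.** *Let $N\ge2$ and assume (B1). Take $\eta_i\equiv1$, $\gamma_i\equiv\gamma>1/g$ and a constant per-step decay $0\le q\le K/T$. There is $c>0$, independent of $T$ and $q$, such that $\mathbb P(Q_T\ge e^{cT})\ge c$ for all large $T$.*

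For these heads, the threshold between polynomial and exponential growth is exactly $g\gamma=1$. At rank one, it is the weight of the exponential-Euler rule.

## 4 Related work

The surrogate and the split into current-token and past-token weights come from Chang et al. (2026). Their limit theorem concerns fixed depth. Nguyen et al. (2026a) study attraction to the first token in Mamba dynamics on the sphere.

For causal attention, Karagodin et al. (2024) conjectured convergence to the two ends of the top eigenvector of the value matrix. Nguyen et al. (2026b) prove cases of this conjecture, while Yi (2026) constructs stable clusters away from the eigenvectors. Altafini (2025) and Kuehn and Yoon (2026) analyze the local stability of sign patterns in unmasked attention. Proposition 1 uses the token-by-token induction of Karagodin et al. in the easier setting of a frozen mask. Our contribution is the count and the dimension in Theorems 1–3, for which we know no earlier counterpart.

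Condition (3) is a fixed-point condition for a Hopfield network with triangular couplings and a self-coupling. Gardner (1986) computed the expected number of metastable states for symmetric couplings, and Kanter and Sompolinsky (1987) studied the effect of self-coupling. Cover (1965) showed that $T$ generic vectors in $\mathbb R^N$ admit order $T^{N-1}$ linear dichotomies. Theorem 1 raises this count to the power $g\lambda$. A similar exponent occurs in path integrals, where the discretization parameter multiplies the divergence of the drift in a Jacobian (Lau and Lubensky, 2007).

Our backward chain is a version of the greedy signing of random vectors (Aru et al., 2018). The proofs also use the exponential supermartingale of Freedman (1975) and the drift argument of Hajek (1982).

## 5 Discussion

In this surrogate, the order of the limits decides whether a constant rule matters. At fixed depth, its effect vanishes on a dense uniform grid. At infinite depth, it sets a growth exponent and a dimension. Chang et al. find that trained short-horizon heads can trade a small $\lambda$ for nearly orthogonal projections. Under (B1)–(B3), that trade does not preserve the number of stable states.

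The results also bear on design. Chang et al. propose testing an input-independent current-token weight, similar to the bonus term of RWKV (Peng et al., 2023). Equation (1) enforces $\gamma_i\le\eta_i$, so a head with positive semidefinite $V$ never exceeds the critical weight. A weight set independently of $\eta_i$ loses this guarantee.

We treat one head with a frozen mask, a symmetric value matrix and isotropic projections, and we make no claim about trained checkpoints. The state size is fixed as $T$ grows. We do not estimate the sizes of the basins or the depth needed for convergence. The critical case $g\gamma=\eta$, unbounded total decay and anisotropic projections remain open.

## References

- C. Altafini. Multistability of self-attention dynamics in transformers. arXiv:2511.11553, 2025.
- J. Aru, B. Narayanan, A. Scott and R. Venkatesan. Balancing sums of random vectors. *Discrete Analysis*, 2018.
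- M.-C. Chang, T. Y. Tsai, D. Wertheimer, F. X.-F. Ye and A. Yu. Rethinking Mamba-3 integration rules. arXiv:2611.39862, 2026.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.
- T. Dao and A. Gu. Transformers are SSMs. *ICML*, 2024.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- E. Gardner. Structure of metastable states in the Hopfield model. *J. Phys. A*, 1986.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- I. Kanter and H. Sompolinsky. Associative recall of memory without errors. *Phys. Rev. A*, 1987.
- N. Karagodin, Y. Polyanskiy and P. Rigollet. Clustering in causal attention masking. *NeurIPS*, 2024.
- C. Kuehn and J. Yoon. Spectral selection in symmetric self-attention dynamics. arXiv:2604.26085, 2026.
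- A. Lahoti et al. Mamba-3: Improved sequence modeling using state space principles. *ICLR*, 2026.
- A. Lau and T. Lubensky. State-dependent diffusion: Thermodynamic consistency and its path integral formulation. *Phys. Rev. E*, 2007.
- J. D. Lee et al. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- T. T. Nguyen et al. First-token attraction in Mamba dynamics. arXiv:2611.08303, 2026a.
- T. T. Nguyen et al. Two-clustering regime of token dynamics in causal attention. arXiv:2611.18088, 2026b.
- B. Peng et al. RWKV: Reinventing RNNs for the Transformer era. *Findings of EMNLP*, 2023.
- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
- J. Yi. Attention can hold tokens apart: Stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030, 2026.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

We use two standard facts about a smooth vector field on a compact manifold.

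(F1) The initial states that converge to some equilibrium with an eigenvalue of positive real part form a null set (Lee et al., 2019, applied to the time-one map).

(F2) The initial states that converge exponentially to a given equilibrium lie in an immersed submanifold. Its dimension is the number of eigenvalues with negative real part (the strong stable manifold theorem; Shub, 1987).

*Linearization.* The Jacobian of (2) is block triangular. At $(s_1v,\dots,s_Tv)$, its $i$th diagonal block is $M_{ii}V-\mu_1s_i\sum_{j\le i}M_{ij}s_j\,I$ on $v^\perp$. The largest eigenvalue of this block is
$$-\mu_1\Bigl(gM_{ii}+s_i\sum_{j<i}M_{ij}s_j\Bigr).\tag{A.1}$$
Stable patterns are therefore exponentially attracting. It remains to prove almost-everywhere convergence, since this leaves no open basin for another equilibrium.

*Convergence of the next token.* We induct on $i$. Suppose the first $i-1$ tokens converge to a stable pattern, and hence converge exponentially. With $a=M_{ii}$ and $b=\mu_1\sum_{j<i}M_{ij}s_j$, the token $u=u_i$ satisfies
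$$\dot u=\nabla E(u)+(I-uu^\top)f(t),\qquad E(u)=\tfrac a2u^\top Vu+b\,v^\top u,$$
where $\nabla$ is the spherical gradient and $f$ decays exponentially. Since $\dot E\ge\frac12\|\nabla E\|^2-\frac12\|f\|^2$, the function $\|\nabla E(u(t))\|^2$ is integrable. It is uniformly continuous, so it tends to zero.

Write $z=v^\top u$, and let $u_\mu$ be the component of $u$ in the eigenspace of an eigenvalue $\mu<\mu_1$. Then
$$\dot u_\mu=(a\mu-r)u_\mu+f_\mu,\qquad r=a\,u^\top Vu+bz+u^\top f.\tag{A.2}$$
A critical point other than $\pm v$ has the form $zv+u_\mu$ for a single $\mu$, with $z=-b/(a(\mu_1-\mu))$ and $|z|<1$. The critical set thus consists of $\pm v$ and finitely many disjoint spheres. The limit set of $u$ is connected, so it lies in one of these pieces. Near such a sphere, (A.2) moves the direction of $u_\mu$ at speed $O(\|f\|)$, which is integrable. Hence $u$ converges to a single point.

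*Excluding the other limits.* At a critical point $zv+u_\mu\ne\pm v$, restrict $E$ to the great circle through that point and $v$. The restriction is $\frac a2(\mu+(\mu_1-\mu)z^2)+bz$, with positive second derivative in the local coordinate $z$. The Jacobian therefore has a positive eigenvalue, and (F1) applies. It also applies to a limit $\pm v$ at which (A.1) is positive.

Suppose finally that (A.1) vanishes at the limit. After a change of sign, the limit is $v$ and $b=-a(\mu_1-\mu_2)$. For $z\ge0$,
$$r\le a\mu_2+a(\mu_1-\mu_2)(z^2-z)+\|f\|\le a\mu_2+\|f\|.$$
By (A.2), $\frac d{dt}\|u_{\mu_2}\|\ge-2\|f\|$ at large times. Since $u_{\mu_2}\to0$, we get $\|u_{\mu_2}(t)\|\le2\int_t^\infty\|f\|$. The components with $\mu<\mu_2$ also decay exponentially, because $r\to a\mu_2$. The first $i$ tokens thus converge exponentially to one of finitely many equilibria with a zero eigenvalue. By (F2), this happens on a null set. ∎

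### A.2 Running a pattern backward

Assume (B1)–(B3). Positive constants $c$ and $L$ depend only on $K,N,\rho,g$ and may change between lines. Set
$$w_i=\frac{\eta_ie^{H_i}}{Ke^K}\in[c,1],\qquad\theta_i=\frac{g\gamma_i}{\eta_i},\qquad Z_n=\sum_{j\le n}w_js_jB_j.$$
At token $i$, condition (3) reads $s_iC_i^\top Z_{i-1}>-\theta_i\rho w_i$. Equivalently,
$$s_iC_i^\top Z_i>(1-\theta_i)\rho w_i.\tag{A.3}$$
The right side is at least a constant $\kappa\in(0,1)$. Primes refer to a second pattern. If two stable patterns of length $n$ last differ at token $k$, then $Z_n-Z_n'=Z_k-Z_k'$, and (A.3) gives
$$\|Z_n-Z_n'\|>2\kappa.\tag{A.4}$$

*Spherical averages.* Write $\hat y=y/\|y\|$, with $\hat0$ any fixed unit vector. For a unit vector $\xi$, the density of $C_i^\top\xi$ is $f_0(1-x^2)^{(N-3)/2}$, so $m=\mathbb E|C_i^\top\xi|=2f_0/(N-1)$. Also $\mathbb E[B_i\mid C_i]=\rho C_i$. Hence
$$\mathbb E\bigl[B_i\operatorname{sgn}(C_i^\top\xi)\bigr]=\rho m\,\xi,\qquad p(x):=\mathbb P(|C_i^\top\xi|<x)=(N-1)mx+O(x^3),\tag{A.5}$$
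and $p(x)\ge c\min(x,1)$. The signs of $C_i^\top\xi$ and $C_i^\top\xi'$ differ with probability $\angle(\xi,\xi')/\pi\le\|\xi-\xi'\|/2$.

*Backward chains.* Fix a deterministic $\kappa/2$-net of the ball of radius $n$, with at most $Ln^N$ points. From each net point $Y_n$, define
$$\sigma_j=\operatorname{sgn}(C_j^\top\hat Y_j),\qquad Y_{j-1}=Y_j-w_j\sigma_jB_j,\qquad j=n,\dots,1.$$
The state $Y_j$ is independent of $(B_j,C_j)$. We write $\mathbb E_j$ for expectation given the pairs with index above $j$.

For a stable pattern of length $n$, choose a net point within $\kappa/2$ of $Z_n$. Downward induction with (A.3) shows that $\sigma_j=s_j$ and that $Y_j-Z_j$ is constant. We say that this chain *shadows* the pattern. A shadowing chain has $\|Y_0\|\le\kappa/2$ and $|C_j^\top Y_j|>\kappa/2$ for every $j$.

*Concentration.* Put $\ell=\log n$ and call an event *rare* if its probability is at most $Le^{-c\ell^2}$. A union of polynomially many rare events is rare, and we may always take $n$ large. Let $\zeta_n,\dots,\zeta_1$ be backward martingale differences in $\mathbb R$ or $\mathbb R^N$, bounded by a constant, and fix $h\in(0,1]$. Outside a rare event, every interval $J$ of indices satisfies
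$$\Bigl\|\sum_{j\in J}\zeta_j\Bigr\|\le L\Bigl(h\sum_{j\in J}\mathbb E_j\|\zeta_j\|^2+\frac{\ell^2}h\Bigr).\tag{A.6}$$
Indeed, for scalars bounded by one, $e^x\le1+x+x^2$ on $[-1,1]$ makes $\exp(h\sum\zeta_j-h^2\sum\mathbb E_j\zeta_j^2)$ a supermartingale. Markov's inequality and a union bound over signs, coordinates and intervals give (A.6). The choice $h=\ell/\sqrt n$ bounds every such sum by $L\sqrt n\,\ell$.

**Lemma A.1.** *Let $S_n=\rho m\sum_{j\le n}w_j$. Outside a rare event, every stable pattern of length $n$ satisfies $\bigl|\|Z_n\|-S_n\bigr|\le L\sqrt n\,\ell^3$.*

*Proof.* For each chain,
$$\|Y_{j-1}\|=\|Y_j\|-w_j\sigma_j\hat Y_j^\top B_j+r_j,\qquad0\le r_j\le\frac1{2\|Y_j\|}.$$
By (A.5), the terms $w_j(\sigma_j\hat Y_j^\top B_j-\rho m)$ are martingale differences. Outside a rare event, all chains and all $k\le l$ therefore satisfy:

1. $\|Y_l\|-\|Y_k\|\le S_l-S_k+L\sqrt n\,\ell$.
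2. $\|Y_l\|-\|Y_k\|\ge S_l-S_k-L\sqrt n\,\ell$, provided that $\|Y_j\|>\sqrt n$ for $k<j\le l$.

Take a shadowing chain. The first estimate with $(k,l)=(0,n)$ gives the upper bound.

For the lower bound, let $k$ be the largest index with $\|Y_k\|\le\sqrt n$. Consider $j<k$ with $\|Y_j\|>\sqrt n$, and let $l$ be the first index above $j$ with $\|Y_l\|\le\sqrt n$. The second estimate for $(j,l-1)$ shows that $\|Y_j\|\le R:=L\sqrt n\,\ell$. Thus $\|Y_j\|\le R$ for all $j\le k$.

Let $k_0=\lceil\sqrt n\,\ell^3\rceil$. For a fixed chain, the probability that $\|Y_j\|\le R$ and $|C_j^\top Y_j|>\kappa/2$ for all $1\le j\le k_0$ is at most $(1-c/R)^{k_0}$. This event is rare, and so is its union over the net. Outside that union, every shadowing chain has $k<k_0$. The second estimate for $(k,n)$ and $S_k\le k_0$ give the lower bound. ∎

**Lemma A.2.** *For two stable patterns of length $n$, put $G_k=\hat Z_k-\hat Z_k'$ and $n'=\lceil n/2\rceil$. Outside a rare event, all such pairs and all $n'\le k\le n$ satisfy*

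(a) $\|\hat Z_k-\hat Z_n\|\le L\ell/\sqrt n$,

(b) $\|G_k-G_n\|\le L(\|G_n\|/\ell^2+\ell^4/n)$,

(c) $\#\{j\in(n',n]:s_j\ne s_j'\}\le L(n\|G_n\|+\ell^4)$.

*Proof.* Take two chains from the net and $j\in(n',n]$. Let $I_j$ indicate that $\|Y_j\|$ and $\|Y_j'\|$ both lie within $L\sqrt n\,\ell^3$ of $S_j$. This indicator depends only on the pairs with index above $j$. Prefixes of stable patterns are stable. By Lemma A.1 at each length $j$, all shadowing chains therefore have $I_j=1$ throughout, outside a rare event. We multiply every martingale difference below by $I_j$, and we take a union bound over pairs of chains.

When $I_j=1$, both norms have order $n$, and Taylor expansion gives
$$\hat Y_{j-1}=\hat Y_j-\frac{\chi_j}n+O(n^{-2}),\qquad\chi_j=\frac{nw_j\sigma_j}{\|Y_j\|}(I-\hat Y_j\hat Y_j^\top)B_j.$$
The vectors $\chi_j$ are bounded, and $\mathbb E_j\chi_j=0$ by (A.5). Now (A.6) gives (a) for the chains.

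Let $\Gamma_j=\hat Y_j-\hat Y_j'$ and $\Gamma^*=\max_{n'\le j\le n}\|\Gamma_j\|$. The conditional probability that $\sigma_j\ne\sigma_j'$ is at most $\|\Gamma_j\|/2$. When the signs agree, $\|\chi_j-\chi_j'\|\le L(\|\Gamma_j\|+\ell^3/\sqrt n)$. Hence
$$\mathbb E_j\|\chi_j-\chi_j'\|^2\le L(\|\Gamma_j\|+\ell^6/n).$$
Applying (A.6) with $h=\ell^{-2}$ gives $\|\Gamma_k-\Gamma_n\|\le L(\Gamma^*/\ell^2+\ell^4/n)$. For large $n$, it follows that $\Gamma^*\le2\|\Gamma_n\|+L\ell^4/n$, which proves (b) for the chains.

Next apply (A.6) with $h=1$ to the centered indicators of $\sigma_j\ne\sigma_j'$. The number of disagreements is at most $L(n\Gamma^*+\ell^2)$, which proves (c) for the chains. Shadowing gives $\|\hat Y_j-\hat Z_j\|\le L/n$ for $j\ge n'$, so all three bounds pass to the patterns. ∎

**Lemma A.3.** *Fix $\varepsilon\in(0,1)$ and let constants depend on it. Outside a rare event, every stable pattern of length $n$ has at most $Ln^{N\varepsilon}$ stable neighbors $s'$, meaning patterns with $\min_\pm\|\hat Z_n\pm\hat Z_n'\|\le n^{\varepsilon-1}$.*

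*Proof.* Negating a pattern preserves stability, so it suffices to treat $\|G_n\|\le n^{\varepsilon-1}$. Set $n_0=n$ and $n_{l+1}=\lceil n_l/2\rceil$. Apply Lemma A.2 at each length $n_l>n^\varepsilon$. The union of the exceptional events is rare.

Since $\sum_l(\log n_l)^{-2}\le L$, iterating (b) gives $\|G_{n_l}\|\le L(\|G_n\|+\ell^4/n_l)$. By (c), the two patterns differ in at most
$$L(n\|G_n\|+\ell^5)+n^\varepsilon\le Ln^\varepsilon$$
places. Thus $Z_n'$ lies in a ball of radius $Ln^\varepsilon$ around $Z_n$. By (A.4) and a volume comparison, this ball contains the states of at most $Ln^{N\varepsilon}$ patterns. ∎

### A.3 Proof of Theorem 1

Let $\mathcal F_n$ be generated by the first $n$ pairs. Each stable pattern of length $n$ has at least one stable extension. It has two exactly when
$$|C_{n+1}^\top Z_n|<\theta_{n+1}\rho w_{n+1}.$$
Let $F_n\in[0,1]$ be the fraction of patterns that branch in this way. Then $Q_1=2$ and $Q_{n+1}=Q_n(1+F_n)$.

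*A first growth bound.* Since $\|Z_n\|\le n$, we always have $\mathbb E[F_n\mid\mathcal F_n]\ge c_0/n$ for a constant $c_0\in(0,1)$. The inequality $1/(1+F_n)\le1-F_n/2$ then gives
$$\mathbb E[1/Q_n]\le n^{-c_0/2}.\tag{A.7}$$

*The mean fraction.* Outside the rare event of Lemma A.1, equation (A.5) gives
$$\mathbb E[F_n\mid\mathcal F_n]=\frac{(N-1)\theta_{n+1}w_{n+1}}{\sum_{j\le n}w_j}+O(n^{-3/2}\ell^3).$$
The main term is $g(N-1)\tau_{n+1}+O(n^{-2})$. Therefore
$$\sum_n\mathbb E\,\bigl|\mathbb E[F_n\mid\mathcal F_n]-g(N-1)\tau_{n+1}\bigr|\le L.\tag{A.8}$$

*Simultaneous branching.* The quantity $\mathbb E[F_n^2\mid\mathcal F_n]$ is the probability that two patterns both branch, averaged over ordered pairs. Take $\varepsilon=c_0/(4N)$ and work outside the rare events of Lemmas A.1 and A.3. Neighbors make up a fraction at most $Ln^{N\varepsilon}/Q_n$ of the pairs. Each such pair branches with probability at most $L/n$.

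For any other pair, write $\hat Z_n'=\hat Z_n\cos\beta+\nu\sin\beta$, with $\nu$ a unit vector orthogonal to $Z_n$ and $\sin\beta\ge n^{\varepsilon-1}/2$. If both patterns branch, then
$$|C_{n+1}^\top\hat Z_n|\le L/n,\qquad|C_{n+1}^\top\nu|\le Ln^{-\varepsilon}.$$
For $N=2$, this is impossible at large $n$. For $N\ge3$, these two coordinates have a joint density that is bounded near the origin, so the probability is at most $Ln^{-1-\varepsilon}$. With (A.7), we obtain
$$\mathbb EF_n^2\le\frac Ln\bigl(n^{N\varepsilon}\,\mathbb E[1/Q_n]+n^{-\varepsilon}\bigr)+Le^{-c\ell^2}\le Ln^{-1-\varepsilon}.\tag{A.9}$$

*Summation.* The increment $\log(1+F_n)-g(N-1)\tau_{n+1}$ is the sum of
$$\log(1+F_n)-F_n,\qquad F_n-\mathbb E[F_n\mid\mathcal F_n],\qquad\mathbb E[F_n\mid\mathcal F_n]-g(N-1)\tau_{n+1}.$$
The first term is at most $F_n^2/2$ in absolute value. By (A.8) and (A.9), the first and third terms have summable $L^1$ norms. By (A.9), the second terms sum to a martingale bounded in $L^2$. This proves (4) and the almost sure convergence.

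*A constant rule.* Let $D_i=\sum_{j\le i}\Delta_je^{H_j}$, which has order $i$. By (1),
$$D_i-\gamma_ie^{H_i}-\sum_{j<i}\eta_je^{H_j}=(1-\lambda)\Bigl[\Delta_1e^{H_1}+\sum_{j=2}^i\Delta_j(e^{H_j}-e^{H_{j-1}})\Bigr]\in[0,Ke^K].$$
For $i\ge2$, it follows that
$$\tau_i=\lambda\,\frac{D_i-D_{i-1}}{D_i}+O(i^{-2})=\lambda\log\frac{D_i}{D_{i-1}}+O(i^{-2}).$$
The sum telescopes to $\lambda\log T+O(1)$. ∎

### A.4 Proof of Theorem 2

By the Borel–Cantelli lemma, almost surely the conclusions of Lemma A.2 hold for all large $n$. The same is true of Lemma A.3 for each rational $\varepsilon$. Almost surely, the empirical distribution of the $C_i$ converges weakly to the uniform distribution, and $Q_n=n^{g\lambda(N-1)+o(1)}$ by Theorem 1. We work on the intersection of these events.

*The classifier.* Summing Lemma A.2(a) over dyadic scales shows that $\hat Z_n$ converges for every infinite stable pattern. Call its limit $\xi(s)$. By (A.3), $s_i=\operatorname{sgn}(C_i^\top\hat Z_i)$. A token with $s_i\ne\operatorname{sgn}(C_i^\top\xi)$ therefore has $|C_i^\top\xi|\le\|\hat Z_i-\xi\|$, which tends to zero. Weak convergence shows that these tokens have density zero. It also shows that two distinct classifiers disagree on a set of positive density, so $\xi(s)$ is unique.

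*Comparing finite and infinite patterns.* For two infinite stable patterns, let $G_\infty=\xi(s)-\xi(s')$ and $X=\sup_{l\ge0}\|G_{2^ln}-G_\infty\|$. Summing Lemma A.2(b) over the lengths $2n,4n,\dots$ gives
$$X\le\frac L\ell\bigl(\|G_\infty\|+X\bigr)+\frac{L\ell^4}n.$$
For large $n$, uniformly over the two patterns, this implies
$$\|G_n-G_\infty\|\le\tfrac12\|G_\infty\|+L\ell^4/n.\tag{A.10}$$

*Upper bound.* Patterns with the same first $n$ signs have $G_n=0$, and hence $\|G_\infty\|\le L\ell^4/n$. Thus $Q_n$ sets of this diameter cover $\Xi$. The upper box dimension is at most $g\lambda(N-1)$.

*Lower bound.* Choose one infinite stable extension of each stable pattern of length $n$. If two extensions have $\|G_\infty\|\le1/n$, then (A.10) gives $\|G_n\|\le n^{\varepsilon-1}$ for large $n$. By Lemma A.3, a set of diameter $1/n$ contains the classifiers of at most $Ln^{N\varepsilon}$ chosen extensions. Covering $\Xi$ therefore takes at least $Q_n/(Ln^{N\varepsilon})$ such sets. Letting $\varepsilon\to0$ shows that the lower box dimension is at least $g\lambda(N-1)$. ∎

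### A.5 Proof of Theorem 3

Constants may now depend on $\gamma$. Put $w_j=e^{jq}\in[1,e^K]$ and $\kappa=(g\gamma-1)\rho/2$. The equivalence between (3) and (A.3) does not use (B3). A pattern is therefore stable if $s_jC_j^\top Z_j>-2\kappa$ for every $j$.

Run a randomized backward chain $Y_{j-1}=Y_j-w_j\sigma_jB_j$ from $Y_T=0$. Choose $\sigma_j$ by a fair coin when $|C_j^\top Y_j|<\kappa$, and set $\sigma_j=\operatorname{sgn}(C_j^\top Y_j)$ otherwise. Then $\sigma_jC_j^\top Y_j>-\kappa$. The pattern $\sigma$ has $Z_j=Y_j-Y_0$, so it is stable whenever $\|Y_0\|<\kappa$.

*Many coin tosses.* The chain has bounded increments. By the expansion in Lemma A.1, the conditional mean of $\|Y_{j-1}\|-\|Y_j\|$ is at most $-\rho m/2$ when $\|Y_j\|$ is large. For a small $a>0$, it follows that
$$\mathbb E\bigl[e^{a\|Y_{j-1}\|}\mid Y_j\bigr]\le(1-c)e^{a\|Y_j\|}+L.$$
Hence there is a constant $R\ge1$ with $\mathbb P(\|Y_j\|>R)\le1/10$ for all $j$. Let $k=\lceil R\rceil+2$. By Markov's inequality, with probability at least $7/10$ we have both $\|Y_k\|\le R$ and $\|Y_j\|\le R$ for at least half of the indices $j>k$. At each of these indices, a coin is tossed with conditional probability at least $p(\kappa/R)$. Azuma's inequality now shows that, for large $T$, with probability at least $1/2$ the chain has $\|Y_k\|\le R$ and has tossed at least $c_1T$ coins.

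*The last $k$ steps.* Any $y$ with $\|y\|\le R$ can reach $0$ in exactly $k$ steps $y\mapsto y-b$, with $\|b\|=1$ and $y^\top b\ge0$. First take $b=\hat y$ until $\|y\|\le2$. Then take $y^\top b=\|y\|^2/2$, which lands on the unit sphere, and repeat until one step remains. Finally take $b=y$. Each of these vectors $b$ has a unit partner $b^*$ with $b^\top b^*=\rho$ and $y^\top b^*\ge0$, because the mean of all its partners is $\rho b$.

For large $T$, the weights $w_1,\dots,w_k$ are arbitrarily close to one. Suppose that the remaining pairs $(B_j,C_j)$ lie within a sufficiently small constant distance of these pairs $(b,b^*)$. Along the path with all remaining signs positive, we then have $C_j^\top Y_j>-\kappa$ at every step and $\|Y_0\|<\kappa$. The chain follows that path with probability at least $2^{-k}$. By orthogonal invariance, the probability that the pairs are this close is positive and independent of $y$.

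*Counting.* With probability at least some $c_2>0$, the chain thus produces a stable pattern and tosses at least $c_1T$ coins. With probability at least $c_2/2$ over the projections, the conditional probability of this event is at least $c_2/2$. Given the projections, each such pattern has probability at most $2^{-c_1T}$. Therefore
$$\mathbb P\Bigl(Q_T\ge\tfrac{c_2}2\,2^{c_1T}\Bigr)\ge\tfrac{c_2}2.\qquad∎$$
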